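\documentclass[a4paper,12pt]{article}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Universal Similarity Exists: Near-metrics for Consistent
Nearest Neighbors on Every Separable Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a distance function universal if the $k$-nearest neighbor rule built on it
is consistent for every distribution of labeled data. We ask when a space has a
universal distance that is fixed in advance, is Borel, and induces the topology
of the space. We construct one on every separable metric space, including
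Hilbert space. It is a quasi-metametric in the sense of Wang, Saniee, Kennedy
and White, in general asymmetric and discontinuous. Under it no point is the
strict nearest neighbor of three others, and Lebesgue's differentiation theorem
holds for all probability measures. For Borel subsets of Polish spaces we then
determine what the metric axioms cost. A universal quasimetric exists exactly
when the space is countable-dimensional, and a universal metric exactly when it
is strongly countable-dimensional. The same two conditions govern distances with
open balls and continuous distances, respectively. When the condition fails,
every distance in the class has a noiseless classification problem on which the
error tends to one for all $k=o(n)$.
\end{abstract}

\section{Introduction}

Search, recommendation and classification all begin by ranking stored objects
according to their similarity to a query. The ranking is usually tailored to the
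data, and empirical comparisons find no measure that wins
everywhere~\cite{boriah}. Wang, Saniee, Kennedy and White~\cite{wskw} proposed
that a similarity for all data types should give up two metric axioms, symmetry
and zero self-distance. They called the resulting functions quasi-metametrics,
built examples by graph diffusion, and tested them by counting how many neighbors
of a point carry a different label. Their proposal raises two questions. Does a
universal similarity exist? And is anything gained by dropping the axioms? We
answer both, taking ``universal'' to mean that the $k$-nearest neighbor ($k$-NN)
rule is consistent for every distribution.

For finite-dimensional vectors, Euclidean distance is universal by Stone's
theorem~\cite{stone}. For curves, signals and other infinite-dimensional data it
is not. An example of Preiss~\cite{preiss79} defeats the $k$-NN rule in Hilbert
space~\cite{cg,ckp}. The cause is the presence of hubs, points that are the
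nearest neighbor of many others, which are also familiar in
practice~\cite{hubs}.

For a given complete separable metric, the situation is now understood. The
metric is universal if and only if it is sigma-finite dimensional in the sense of
Nagata. Sufficiency comes from \cite{preiss83,aq,cg}, with a direct proof in
\cite{ckp}. Necessity is a recent theorem of Pestov~\cite{pestov3}, the work
closest to ours. For each sequence $k_n$ he finds a noiseless problem whose error
does not tend to zero. Regression is treated in \cite{gpww}.

For general spaces, there are two known ways around the obstruction. One replaces
the $k$-NN rule by a different algorithm~\cite{hksw,gw}. The other moves the data
to the real line by a Borel isomorphism~\cite{pestov13}. The second gives up the
topology, since arbitrarily small perturbations of an object may then be ranked
far from it.

In this paper we keep both the rule and the topology, and let the distance vary.
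The least hub number of a metric inducing the topology of an $m$-dimensional
space is $m+1$, by the Nagata--Ostrand theorem~\cite{nagata64,ostrand}. One might
therefore expect the topology alone to force large hubs. We show that it does
not.

\subsection{Key Contributions}

All distances below are Borel, induce the topology, and do not depend on the
sample or its distribution.

\begin{itemize}[leftmargin=*]
\item We construct a universal quasi-metametric on every separable metric space.
Its hub number is at most $2$, as for the usual distance on the real line. This
is optimal unless the space is zero-dimensional.

\item For Borel subsets of Polish spaces, we characterize the spaces that have a
universal quasimetric and those that have a universal metric. Each of the two
relaxations, from metrics to quasimetrics and from quasimetrics to
quasi-metametrics, strictly enlarges the class of spaces.

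\item We prove the impossibility statements without any metric axiom, assuming
only open balls in one case and continuity in the other. A single noiseless
problem drives the error to one for every sequence $k_n=o(n)$.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:construction} defines the new similarity.
Section~\ref{sec:theorems} states the three theorems, and
Section~\ref{sec:data} applies them to particular types of data.
Section~\ref{sec:discussion} describes their limits and an open case. The proofs
are in the appendix.

\section{Cell-and-Fringe Similarity}\label{sec:construction}

Let $(\X,d)$ be a nonempty separable metric space, and write $D(x,\eps)$ for its
open balls. Choose closed sets $F_s$, possibly empty, indexed by the finite words
$s$ over the positive integers, such that
\begin{equation}\label{eq:tree}
F_\emptyset=\X,\qquad F_s=\bigcup_{i\ge1}F_{si},\qquad
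\operatorname{diam}F_s\le 2^{2-|s|}\quad(|s|\ge1).
\end{equation}
For instance, let $F_{si}$ be the part of $F_s$ within distance $2^{-|s|}$ of the
$i$th point of a dense sequence.

The \textit{code} $c(x)=(c_1,c_2,\dots)$ of a point is defined by taking $c_j$ to
be the least $i$ with $x\in F_{c_1\dots c_{j-1}i}$. Write $c(x)|j$ for its first
$j$ letters, and compare codes lexicographically. For a word $s$ of length $j$,
put
\[
C_s=\{x: c(x)|j=s\},\qquad L_s=\{x: c(x)|j<s\}.
\]
We call $C_s$ a \textit{cell}. Any two cells are nested or disjoint. The set
$L_s$ is closed, because it is the union of the finitely many sets
$F_{s_1\dots s_{m-1}i}$ with $m\le j$ and $i<s_m$. Also
$C_s=F_s\setminus L_s$.

To see the idea, take $\X=[0,1]$ with the closed dyadic intervals in their usual
order. Apart from the leftmost ones, the cells have the form $(a,b]$. Ranking by
the smallest common cell creates no hubs, but the point $b$ then regards the
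points just to its right as distant. We repair this by adding a thin fringe
around the query. The fringe reaches only toward larger codes, and its edge is
pushed outward at points with smaller codes. The push is large enough that
whenever two fringes meet, one of the two enlarged cells contains the center of
the other.

List the nonempty words as $s(1),s(2),\dots$, with each word occurring infinitely
often. Abbreviate $C_{s(t)}$ and $L_{s(t)}$ to $C_t$ and $L_t$, and define
\begin{equation}\label{eq:psi}
\psi_t(z)=\sum_{u>t}2\cdot3^{-u}\,\one[z\in L_u\cup C_u]\ \in\ [0,3^{-t}].
\end{equation}
Set $t_0(x)=0$. For $j\ge1$, let $t_j(x)$ be the least $t>t_{j-1}(x)$ such that
\begin{equation}\label{eq:safe}
s(t)=c(x)|j\qquad\text{and}\qquad D(x,2\cdot3^{-t})\cap L_t=\emptyset .
\end{equation}
Such a $t$ exists because $L_{c(x)|j}$ is closed and does not contain $x$. Put
$V_0(x)=\X$ and
\begin{equation}\label{eq:V}
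V_j(x)=C_t\cup\{z: d(x,z)<3^{-t}+\psi_t(z)\},\qquad t=t_j(x).
\end{equation}
The \textit{cell-and-fringe similarity} and its distance are
\[
g_*(x,y)=\sum_{j\ge1}2^{-j-1}\,\one[y\in V_j(x)],\qquad \rho_*=1-g_* .
\]

\section{Metrics, Quasimetrics and Quasi-Metametrics}\label{sec:theorems}

For a Borel function $\rho:\X\times\X\to[0,\infty)$, write
\[
\hat\rho(x,y)=\rho(x,y)-\rho(x,x),\qquad B(x,r)=\{y:\hat\rho(x,y)<r\}.
\]
From now on a \textit{ball} is a set $B(x,r)$ with $r>0$. We call $\rho$ a
\textit{near-metric} if, for each $x$, the balls about $x$ form a base of
neighborhoods of $x$. Equivalently, $\hat\rho\ge0$, and $\hat\rho(x,y_n)\to0$ if
and only if $y_n\to x$. This is what we mean by inducing the topology. The balls
need not be open.

The following classes are always understood as subclasses of the near-metrics. A
\textit{quasi-metametric} satisfies the triangle inequality. A
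\textit{metametric} is a symmetric quasi-metametric, a \textit{quasimetric} is a
quasi-metametric with $\rho(x,x)=0$, and a \textit{metric} is both. Quasimetrics
have open balls, and metrics are continuous on $\X\times\X$. When self-distances
may be positive, the triangle inequality does not restrict the rankings, since
any function with values in $[1/2,1]$ satisfies it. The real constraint on
$\rho_*$ is that it induce the topology.

Following \cite{preiss83}, a family of balls is \textit{disconnected} if no ball
contains the center of another. The \textit{hub number} of $Z\subseteq\X$ is the
supremum of the sizes of disconnected families that have centers in $Z$ and a
common point in $\X$. The hub number of $\rho$ is that of $\X$. For $N\ge2$, it
is at least $N$ exactly when there are points $x_1,\dots,x_N,z$ with
$\rho(x_i,z)<\rho(x_i,x_j)$ for all $i\ne j$.

Let $(X_i,Y_i)$, $i\ge0$, be independent copies of a random element of
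$\X\times\{0,1\}$. Let $\mu$ be the law of $X_0$ and
$\eta(x)=\Pr(Y_0=1\mid X_0=x)$. The $k$ neighbors of $x$ are the $k$ points among
$X_1,\dots,X_n$ with smallest $\rho(x,X_i)$. Ties are broken by independent marks
$\xi_i$, uniform on $[0,1]$. Let $\eta_{n,k}(x)$ be the mean label of the
neighbors. We call $\rho$ \textit{universal} if, for every distribution,
\[
\E|\eta_{n,k_n}(X_0)-\eta(X_0)|\to0\qquad
\text{whenever } k_n\to\infty,\ k_n/n\to0 .
\]
The error of the majority vote then tends to the Bayes error. We also write
$E_n(k)$ for the expected fraction of the $k$ neighbors of $X_0$ whose label
differs from $Y_0$. This is the expected error curve of \cite{wskw} at $f=k/n$,
with the query left out of its own list.

\begin{theorem}\label{th:exist}
On every separable metric space, $\rho_*$ is a universal quasi-metametric with
hub number at most $2$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
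\item For every Borel probability measure $\mu$, every $h\in L^1(\mu)$ and every
$\lambda>0$,
\[
\mu\Big\{x:\sup_j\frac1{\mu(V_j(x))}\int_{V_j(x)}|h|\,d\mu>\lambda\Big\}
\le\frac4\lambda\int|h|\,d\mu ,
\]
and the average of $h$ over $V_j(x)$ tends to $h(x)$ for $\mu$-almost all $x$.
\item If $k_n=o(n)$, then $E_n(k_n)\to2\int\eta(1-\eta)\,d\mu$. This limit is
zero for noiseless labels.
\item Suppose that $(\X,d)$ is totally bounded. Let $\mathcal N(\eps)$ be the
largest size of a set whose pairwise distances exceed $\eps$. The sets $F_s$ can
be chosen so that, for all $\mu$, all $k\le n$ and all $\eps=2^{-j}$ with
$j\ge1$,
\[
\Pr\big(\text{some neighbor $X_i$ of $X_0$ has }d(X_0,X_i)>4\eps\big)
\le k\,\mathcal N(\eps)/n .
\]
\end{enumerate}
A near-metric with hub number $1$ exists only if $\X$ is zero-dimensional.
\end{theorem}

Part (i) is classical for cells alone, where it is martingale convergence. What
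is new is that it holds along neighborhoods, for all measures at once. Part (iii)
is, up to constants, the covering estimate from which rates for the $k$-NN rule
under $d$ itself are derived~\cite{kp}.

We next ask whether a more regular distance would do. A separable metric space is
\textit{countable-dimensional} if it is a countable union of subspaces of finite
topological dimension. It is \textit{strongly countable-dimensional} if these
subspaces can be taken closed.

\begin{theorem}\label{th:class}
Let $\X$ be a Borel subset of a Polish space.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The following are equivalent: $\X$ has a universal quasimetric; $\X$ has a
universal metametric with open balls; $\X$ has a universal near-metric with open
balls; $\X$ is countable-dimensional.
\item The following are equivalent: $\X$ has a universal metric; $\X$ has a
universal continuous near-metric; $\X$ is strongly countable-dimensional.
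\end{enumerate}
\end{theorem}

For metrics on a compact space, (b) can be deduced from Pestov's
theorem~\cite{pestov3} and classical dimension theory. The main content of
Theorem~\ref{th:class} is (a). In both parts, necessity follows from a stronger
statement.

\begin{theorem}\label{th:fail}
Let $\rho$ be a near-metric on a Borel subset $\X$ of a Polish space. Suppose
either that $\rho$ has open balls and $\X$ is not countable-dimensional, or that
$\rho$ is continuous and $\X$ is not strongly countable-dimensional. Then there
are a compactly supported probability measure $\mu$ and a Borel function
$\eta:\X\to\{0,1\}$ such that
\[
E_n(k_n)\to1\qquad\text{for every sequence } 1\le k_n=o(n),
\]
however ties are broken. The error of the majority vote also tends to $1$,
although the Bayes error is $0$.
\end{theorem}

\section{Structured and Unstructured Data}\label{sec:data}

We use the following facts from dimension theory (see \cite{nagata60} and
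\cite{engelking}, especially Chapter~5). Let $Q=[0,1]^{\mathbb N}$ be the Hilbert
cube. Let $K_\omega\subset Q$ consist of the points with finitely many nonzero
coordinates, and $N_\omega\subset Q$ of those with finitely many rational
coordinates. A separable metric space is strongly countable-dimensional if and
only if it embeds topologically in $K_\omega$ (Nagata, Smirnov). It is
countable-dimensional if and only if it embeds in $N_\omega$ (Nagata). The cube
$Q$ is not countable-dimensional (Hurewicz).

\textbf{Sparse feature vectors.}
By Theorem~\ref{th:class}(b), a Borel subset of a Polish space has a universal
metric exactly when it embeds in $K_\omega$. In other words, its topology must be
described by countably many continuous features, of which each object has only
finitely many nonzero. Euclidean distance between the suitably scaled feature
vectors is then already universal.

\textbf{Data that need a relaxed axiom.}
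The Borel set $N_\omega$ has a universal quasimetric and a universal metametric,
but no universal metric. Indeed, it contains a dense $G_\delta$ subset of $Q$, so
it is a Baire space. Each of its nonempty open sets contains cubes of every
finite dimension. Hence it is not a countable union of closed finite-dimensional
sets.

\textbf{Functions and distributions.}
Every infinite-dimensional separable Banach space contains a copy of $Q$. So does
the space of probability vectors on a countably infinite vocabulary. These spaces
have a universal quasi-metametric but no universal quasimetric.

On these last spaces no continuous function $\rho\ge0$ is universal, whether or
not it induces the topology. If $\rho(x,y)\le\rho(x,x)$ for some $y\ne x$, then
equal masses at $x$ and $y$ with different labels defeat it. Otherwise
compactness makes $\rho$ a near-metric on the copy of $Q$, and
Theorem~\ref{th:fail} applies there.

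\section{Discussion and Future Work}\label{sec:discussion}

The results confirm the thesis of \cite{wskw} in a precise form:
quasi-metametrics suffice for every separable metric space, while metrics and
quasimetrics do not. They concern distances fixed before the sample is drawn.
They do not cover graph diffusion distances recomputed from the sample, and they
do not explain the finite-dimensional experiments of \cite{wskw}. We also make no
claim that $\rho_*$ is efficient to evaluate.

One class is not settled. Every countable-dimensional space has a universal
metametric, but we do not know whether Hilbert space has one. By
Theorem~\ref{th:class}, its balls could not all be open. The question is natural
for graph diffusion, since the forward similarity of every order becomes
symmetric once its rows are rescaled.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: proofs of Theorems \ref{th:exist}, \ref{th:class} and
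\ref{th:fail}}

We use twice the following estimate. If $S$ is binomial with parameters $n$ and
$p>0$, then
\begin{equation}\label{eq:bin}
\Pr(S<k)\le\E\frac{k}{1+S}\le\frac{k}{np}.
\end{equation}

\subsection*{Basic Properties}

In this subsection $\rho$ is any near-metric on a separable metric space. For
metrics, the route from covering to differentiation to consistency is that of
\cite{preiss83,aq,cg}. The usual greedy covering argument needs symmetry, so we
replace it by a fractional one.

\begin{proposition}\label{p:cover}
Let $Z$ have hub number at most $N$, and let $B_1,\dots,B_m$ be balls with
centers $x_1,\dots,x_m\in Z$, not necessarily distinct. There are weights
$w_i\ge0$ such that $\phi=\sum_iw_i\one_{B_i}$ is at least $1$ at every center
and at most $2N$ everywhere.
\end{proposition}

\begin{proof}
By Brouwer's theorem there is $w\in[0,1]^m$ with
\[
w_j=\max\Big(0,\ 1-\sum_{i\ne j}w_i\one[x_j\in B_i]\Big)\quad\text{for all }j.
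\]
Thus $\phi(x_j)\ge1$, with equality if $w_j>0$. Fix $z$ and let
$T=\{i:w_i>0,\ z\in B_i\}$. Join two indices of $T$ if one of their balls
contains the center of the other. This graph has independence number at most $N$.
By the Motzkin--Straus theorem~\cite{ms}, its adjacency matrix $A$ therefore
satisfies $v^T(I+A)v\ge(\sum_i v_i)^2/N$ for all $v\ge0$. Hence
\begin{align*}
\frac{\phi(z)^2}{N}
&\le\sum_{i,j\in T}w_iw_j\one[x_j\in B_i\text{ or }x_i\in B_j]\\
&\le2\sum_{j\in T}w_j\phi(x_j)=2\phi(z).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{p:max}
Let $Z$ be a Borel set with hub number at most $N$. Let $h\ge0$ be
$\mu$-integrable and $\lambda>0$. The set $M$ of points $x\in Z$ having a ball
$B$ about $x$ with $\int_Bh\,d\mu>\lambda\mu(B)$ satisfies
$\lambda\mu(M)\le2N\int h\,d\mu$.
\end{proposition}

\begin{proof}
Every ball is an increasing union of concentric balls of rational radius, so
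rational radii suffice. Hence $M$ is Borel, and we can choose a suitable ball
$B_x$ for $x\in M$ in a Borel way. Let $J$ be the set of $i\le n$ such that
\[
X_i\in M\qquad\text{and}\qquad
\sum_{j=1}^n(h(X_j)-\lambda)\one[X_j\in B_{X_i}]>0 .
\]
By the law of large numbers and dominated convergence, $\E|J|/n\to\mu(M)$. Apply
Proposition~\ref{p:cover} to the balls $B_{X_i}$, $i\in J$. This gives
\[
\lambda|J|\le\lambda\sum_j\phi(X_j)\le\sum_jh(X_j)\phi(X_j)\le2N\sum_jh(X_j).
\]
Take expectations, divide by $n$, and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{p:univ}
Suppose that $\X$ is a countable union of Borel sets of finite hub number. Then
for every $\mu$, every $h\in L^1(\mu)$ and $\mu$-almost every $x$,
\begin{equation}\label{eq:leb}
\lim_{r\to0}\frac1{\mu(B(x,r))}\int_{B(x,r)}|h-h(x)|\,d\mu=0 .
\end{equation}
Moreover, $\rho$ is universal, and $E_n(k_n)\to2\int\eta(1-\eta)\,d\mu$ whenever
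$k_n=o(n)$.
\end{proposition}

\begin{proof}
Almost every $x$ lies in the support of $\mu$, and then all balls about $x$ have
positive measure. Let $\varphi$ be bounded and continuous. Since the balls shrink
to $x$, the upper limit in \eqref{eq:leb} is at most $|h(x)-\varphi(x)|$ plus the
supremum of the averages of $|h-\varphi|$ over balls about $x$. On a Borel set of
hub number $N$, this bound exceeds $2\lambda$ with measure at most
$(2N+1)\|h-\varphi\|_1/\lambda$, by Proposition~\ref{p:max} and Markov's
inequality. Such functions $\varphi$ are dense in $L^1(\mu)$, so \eqref{eq:leb}
follows.

Fix $x$ in the support where \eqref{eq:leb} holds for $h=\eta$, and fix $\eps>0$.
There is $r_0>0$ such that $\int_B|\eta-\eta(x)|\,d\mu\le\eps\mu(B)$ for
$B=B(x,r)$ with $r<r_0$. By taking decreasing limits, the same holds for
$\bar B(x,r)=\{y:\hat\rho(x,y)\le r\}$ with $0\le r<r_0$.

Let $k=k_n=o(n)$, and let $(R,\xi)$ be the $(k+1)$st smallest of the pairs
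$(\hat\rho(x,X_i),\xi_i)$ in lexicographic order. Given $(R,\xi)$, the $k$
neighbors, listed in random order, are independent. Their density with respect to
$\mu$ is proportional to
\[
(1-\xi)\one_{B(x,R)}+\xi\one_{\bar B(x,R)},
\]
where $B(x,0)=\emptyset$. On the event $R<r_0$, the conditional mean of
$|\eta-\eta(x)|$ at a neighbor is therefore at most $\eps$. This event has
probability tending to one, since $k/n\to0$.

By dominated convergence, the expected average of $|\eta(X_i)-\eta(X_0)|$ over the
neighbors of $X_0$ tends to zero. This gives the limit of $E_n(k_n)$. Given the
points and the marks, $\eta_{n,k}(X_0)$ has variance at most $1/(4k)$, and
universality follows.
\end{proof}

\subsection*{The Hub Number of $\rho_*$}

Requiring each fringe to avoid a closed set of earlier points was suggested by a
fact that we recall from Nagami and Roberts~\cite{nr}: countable closed covers of
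small mesh can have bounded multiplicity in every dimension. The proof does not
use that fact.

\begin{proposition}\label{p:two}
The function $\rho_*$ is a quasi-metametric. Its balls about $x$ are the sets
$V_j(x)$, $j\ge0$, and its hub number is at most $2$.
\end{proposition}

\begin{proof}
With $t=t_j(x)\ge j\ge1$, equations \eqref{eq:psi} and \eqref{eq:V} give
\[
C_t\cup D(x,3^{-t})\subseteq V_j(x)\subseteq C_t\cup D(x,2\cdot3^{-t}).
\]
The cells of $x$ decrease with $j$ and $t_j(x)$ strictly increases. Hence the
$V_j(x)$ are decreasing neighborhoods of $x$. By \eqref{eq:tree}, every point of
$V_j(x)$ is within distance $2^{2-j}$ of $x$, so they form a base. They are the
balls of $\rho_*$ by the definition of $g_*$. The cells and the conditions
\eqref{eq:safe} are Borel, so $\rho_*$ is Borel. Its values lie in $[1/2,1]$,
which gives the triangle inequality.

Suppose that three balls contain a point $z$. We show that one of them contains
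the center of another. We may assume that none has index $j=0$. Then $z$ lies in
the cells of two of the balls, or outside the cells of two of them. Let these two
be $V_i(x)$ and $V_j(y)$, and put $t=t_i(x)$ and $u=t_j(y)$. Name them so that
$t\le u$.

If $z\in C_t\cap C_u$, or if $t=u$, then the two cells are nested. The larger
cell contains both centers.

Otherwise $t<u$ and $z\notin C_t\cup C_u$. By \eqref{eq:V},
\[
d(x,z)<3^{-t}+\psi_t(z),\qquad d(y,z)<2\cdot3^{-u}.
\]
Condition \eqref{eq:safe} for $y$ gives $z\notin L_u$. So $y$ belongs to
$L_u\cup C_u$ and $z$ does not, and in particular $c(y)<c(z)$. Every set
$L_v\cup C_v$ that contains $z$ therefore contains $y$. Comparing the sums in
\eqref{eq:psi} term by term, we get
\[
\psi_t(y)\ge\psi_t(z)+2\cdot3^{-u}.
\]
Thus $d(x,y)\le d(x,z)+d(z,y)<3^{-t}+\psi_t(y)$, which says that $y\in V_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
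The first assertion and parts (i) and (ii) follow from
Propositions~\ref{p:max}, \ref{p:univ} and \ref{p:two}.

For (iii), let $Z_m$, $m\ge1$, be a maximal set with pairwise distances exceeding
$2^{-m}$. Form a rooted tree whose $m$th level is a copy of $Z_m$, giving each
point of $Z_{m+1}$ a parent in $Z_m$ at distance at most $2^{-m}$. Say that a
node on level $m$ is \textit{near} $x$ if its distance from $x$ is at most
$2^{1-m}$. Every level has a node near $x$, and the parent of a near node on
level $m+1$ is near.

For a node $v$ on level $j$, let $F_v$ be the set of $x$ for which the subtree of
$v$ has a node near $x$ on every level $m\ge j$. The levels are finite. Hence
$F_v$ is closed and is the union of the sets of its children, and the sets on
level $1$ cover $\X$. Also $\operatorname{diam}F_v\le2^{2-j}$. Numbering the
children, and adding empty sets, gives \eqref{eq:tree} with at most
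$\mathcal N(2^{-j})$ nonempty cells on level $j$.

By \eqref{eq:bin}, the level-$j$ cell of $X_0$ holds fewer than $k$ of
$X_1,\dots,X_n$ with probability at most
\[
\sum_{C:\,\mu(C)>0}\mu(C)\frac{k}{n\mu(C)}\le\frac{k\,\mathcal N(2^{-j})}{n}.
\]
Outside this event all neighbors lie in $V_j(X_0)$, and so within distance
$4\cdot2^{-j}$ of $X_0$.

Finally, let $\rho$ have hub number $1$, and let $G$ be an open set containing
$x$. For each $p\in G$ choose a ball $B_p\subseteq G$ about $p$. Let $U$ be the
set of endpoints of finite chains $x=p_0,p_1,\dots$ with $p_{i+1}\in B_{p_i}$.
Then $U$ is open and $x\in U\subseteq G$. Suppose that
$y\in\overline U\setminus U$, and take a ball $B$ about $y$ that misses $x$. Some
chain enters $B$, so for some $i$ we have $p_i\notin B$ and
$p_{i+1}\in B\cap B_{p_i}$. Also $y\notin B_{p_i}$, because $B_{p_i}\subseteq U$.
These two balls contradict hub number $1$. Hence $U$ is closed as well as open,
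and $\X$ is zero-dimensional.
\end{proof}

\subsection*{Universal Quasimetrics and Metrics}

\begin{proposition}\label{p:quasi}
A countable-dimensional separable metric space has a universal quasimetric, and a
universal metametric with the same balls.
\end{proposition}

\begin{proof}
We may assume $\X\subseteq N_\omega$. List all pairs $(i_a,r_a)$, $a\ge1$,
consisting of a coordinate index and a rational number in $[0,1]$. Put
$\sigma_a(x)=\operatorname{sign}(x_{i_a}-r_a)$. The set
$I(x)=\{a:\sigma_a(x)=0\}$ is finite. Let $m(x,y)$ be the least $a$ with
$\sigma_a(x)\sigma_a(y)=-1$, and let $m(x,x)=\infty$. Define
\[
q(x,y)=2^{-m(x,y)}+\!\!\sum_{a\in I(y)\setminus I(x)}\!\!2^{-a},\qquad
p(x,y)=2^{-m(x,y)}+\!\!\sum_{a\in I(x)\cup I(y)}\!\!2^{-a}.
\]
Both are Borel, $p$ is symmetric, and $\hat p=q$. (This relation is the
correspondence between partial metrics and weighted quasimetrics
in~\cite{matthews}.)

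For $y\ne x$, let $\ell$ be the least $a\notin I(x)$ with
$\sigma_a(y)\ne\sigma_a(x)$. Then $q(x,y)$ is a sum of distinct powers of two,
the largest being $2^{-\ell}$. So $q(x,y_n)\to0$ exactly when, for each
$a\notin I(x)$, eventually $\sigma_a(y_n)=\sigma_a(x)$. This is equivalent to
$y_n\to x$.

We check that $q(x,z)\le q(x,y)+q(y,z)$ for $x\ne z$. Each
$a\in I(z)\setminus I(x)$ belongs to $I(y)\setminus I(x)$ or to
$I(z)\setminus I(y)$, so its term occurs on the right. It remains to account for
$2^{-m}$, where $m=m(x,z)$. If $\sigma_m(y)=0$, then $m\in I(y)\setminus I(x)$,
and this term is still unused because $m\notin I(z)$. Otherwise $m(x,y)\le m$ or
$m(y,z)\le m$. Thus $q$ is a quasimetric. Adding $p(x,x)$ to both sides and using
$q\le p$ gives the triangle inequality for $p$.

Let $x\ne x'$ satisfy $I(x)=I(x')$, and put $m=m(x,x')$. Then
$q(x,x')=q(x',x)=2^{-m}$. For any $z$, the sign $\sigma_m(z)$ differs from one of
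$\sigma_m(x)$ and $\sigma_m(x')$, say from the first. Then $q(x,z)\ge2^{-m}$, so
a ball about $x$ that contains $z$ also contains $x'$. Each of the countably many
Borel sets $\{x:I(x)=I\}$ thus has hub number at most $1$, and
Proposition~\ref{p:univ} applies.
\end{proof}

\begin{proposition}\label{p:metric}
A strongly countable-dimensional separable metric space has a universal metric.
\end{proposition}

\begin{proof}
Embed the space in $K_\omega$, and then in $\ell^2$ by multiplying the $i$th
coordinate by $2^{-i}$. Use the Euclidean distance. Suppose that $N\ge2$ points
$x_i$, supported on the first $m$ coordinates, satisfy $|x_i-z|<|x_i-x_j|$ for
$i\ne j$. Projecting $z$ onto these coordinates preserves the inequalities. The
vectors $x_i-z\in\mathbb R^m$ are then nonzero and make pairwise angles greater
than $60^\circ$, so $N\le3^m$. Apply Proposition~\ref{p:univ}.
\end{proof}

\subsection*{From Dimension to Hubs}

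We now assume the hypotheses of Theorem~\ref{th:fail}, and speak of the
\textit{open case} and the \textit{continuous case}. In the open case, call a set
\textit{small} if it is countable-dimensional. In the continuous case, call it
small if it is covered by countably many closed finite-dimensional subsets of
$\X$. Other sets are \textit{large}. In both cases $\X$ is large, points are
small, and smallness passes to subsets and countable unions.

Fix a countable base $U_1,U_2,\dots$ of $\X$. The \textit{core} of a large set
$A$ is obtained by removing every $U_m$ for which $A\cap U_m$ is small. The core
is large and relatively closed in $A$. Every open set that meets it does so in a
large set.

In the open case there are Borel sets $G_{r,m}$, for rational $r>0$, such that
\begin{equation}\label{eq:KN}
B(x,r)=\bigcup\{U_m: x\in G_{r,m}\}\qquad\text{for all }x .
\end{equation}
This is the Kunugui--Novikov theorem \cite[28.7]{kechris}. We recall the argument
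because $\X$ need not be Polish. The sets $T_m=\{x:U_m\subseteq B(x,r)\}$ are
coanalytic, and the Borel set $\{\hat\rho<r\}$ equals $\bigcup_mT_m\times U_m$.
By Novikov's separation theorem \cite[28.5]{kechris}, it is a union of Borel sets
$R_m\subseteq T_m\times U_m$. By Lusin's separation theorem there is a Borel set
$G_{r,m}$ between the first projection of $R_m$ and $T_m$.

Choose a Polish topology $\tau$ on $\X$ that is finer than the given one. In the
open case, choose it so that all $G_{r,m}$ are both open and closed
\cite[\S13]{kechris}. Let $d_\tau$ be a complete metric for $\tau$, and let
$\mathcal A$ be the family of large $\tau$-closed sets. Topological terms without
the prefix $\tau$ still refer to $d$.

A \textit{star} of size $N$ and scale $\eps$ consists of sets
$A_0,\dots,A_N\in\mathcal A$ with the following property. For $i\ge1$, every
$x\in A_i$ is the center of a ball $B$ such that
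\[
A_0\subseteq B\subseteq D(x,\eps),\qquad
B\cap A_j=\emptyset\quad\text{for }j\notin\{0,i\}.
\]
We find stars by passing repeatedly to the boundary of a ball. For individual
points, this induction is a classical device in dimension theory. Here it must be
carried out for large sets of centers, whose balls may vary discontinuously.

\begin{proposition}\label{p:star}
In both cases, every $A\in\mathcal A$ contains stars of every size and scale.
Their members can be taken at positive $d$-distance from one another and of
arbitrarily small $d_\tau$-diameter.
\end{proposition}

\begin{proof}
\textit{The open case.} We prove the following by induction on $N$. For
$A\in\mathcal A$ and $\eps>0$, there are subsets $A_1,\dots,A_N\in\mathcal A$ of
$A$ and an open set $W$, with $W\cap A$ large, such that each $x\in A_i$ has a
ball $B$ with $W\subseteq B\subseteq D(x,\eps)$ that misses all $A_j$, $j\ne i$.
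This suffices: $W$ is a countable union of closed sets, so $W\cap A$ contains
some $A_0\in\mathcal A$.

For $N=0$ take $W=\X$. For $N\ge1$, first replace $A$ by its core. It is then
enough to make $W$ meet $A$. Consider the countably many tuples
$\theta=(r,a,b,\delta)$ with $r,\delta>0$ rational and
$\operatorname{diam}U_b<\eps$, and put
\[
H_\theta=\{x\in A\cap G_{r,a}:\ D(x,\delta)\subseteq U_a,\
B(x,r)\subseteq U_b\}.
\]
The condition $D(x,\delta)\subseteq U_a$ is closed. By \eqref{eq:KN}, the last
condition says that $x\notin G_{r,m}$ whenever $U_m\not\subseteq U_b$. So
$H_\theta$ is $\tau$-closed. Define
\begin{gather*}
M_\theta=\{m:H_\theta\cap G_{r,m}\text{ is large}\},\\
O_\theta=\bigcup_{m\in M_\theta}U_m,\qquad
P_\theta=H_\theta\setminus\bigcup_{m\notin M_\theta}G_{r,m}.
\end{gather*}
Then $P_\theta$ is $\tau$-closed and $H_\theta\setminus P_\theta$ is small. By
\eqref{eq:KN},
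\begin{equation}\label{eq:sandwich}
D(x,\delta)\subseteq B(x,r)\subseteq O_\theta\subseteq U_b
\qquad(x\in P_\theta).
\end{equation}

Let $\Gamma_\theta$ be the boundary of $A\cap O_\theta$ in $A$. We claim that
some $\Gamma_\theta$ is large. If not, delete from $A$ all the small sets
$\Gamma_\theta$ and $H_\theta\setminus P_\theta$, and call the rest $A'$. Each
$A'\cap O_\theta$ is open and closed in $A'$. Let $x\in A'\cap U_b$ with
$\operatorname{diam}U_b<\eps$. Since the balls about $x$ form a base,
\eqref{eq:KN} shows that $x\in H_\theta$ for some $\theta$ with this $b$. Then
$x\in P_\theta$, and $x\in O_\theta\subseteq U_b$ by \eqref{eq:sandwich}. Thus
$A'$ is empty or zero-dimensional. This makes $A$ small, a contradiction.

Fix $\theta$ with $\Gamma_\theta$ large. Apply the induction hypothesis to
$\Gamma_\theta\in\mathcal A$, with $N-1$ and $\min(\eps,\delta)$. We obtain
$A_2,\dots,A_N\subseteq\Gamma_\theta$ and an open set $W'$ that meets
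$\Gamma_\theta$. Then $W'$ meets $A\cap O_\theta$, so $W=W'\cap U_m$ meets $A$
for some $m\in M_\theta$. Put $A_1=P_\theta\cap G_{r,m}$, which belongs to
$\mathcal A$.

For $x\in A_1$, the ball $B(x,r)$ contains $U_m$ and hence $W$. By
\eqref{eq:sandwich} it lies in $D(x,\eps)$ and misses $\Gamma_\theta$. Also by
\eqref{eq:sandwich}, points of $\Gamma_\theta$ have distance at least $\delta$
from $A_1$. So the balls already chosen for $A_2,\dots,A_N$ miss $A_1$. This
completes the induction.

\textit{The continuous case.} We first show that a set $Z$ of dimension at least
$N-1$ contains the centers and a common point of $N$ disconnected balls, with
radii and $d$-diameters as small as we wish. For $N=1$ this says that $Z$ is
nonempty. For $N\ge2$, the traces on $Z$ of sufficiently small balls centered in
$Z$ form an open base of $Z$. By the inductive definition of dimension, one such
trace $B_1\cap Z$ has a relative boundary $Z'$ of dimension at least $N-2$. By
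induction choose $N-1$ balls for $Z'$, so small that they miss the center of
$B_1$. Their centers lie outside $B_1$. Their intersection is open and meets $Z'$,
so it meets $B_1\cap Z$, as required.

Now fix $A$, $N$ and $\eps$. By continuity, the sets
\[
S_r=\{x: d(x,y)\le\eps/2\text{ for all }y\in B(x,r)\}
\]
are closed. They cover $\X$ as $r$ ranges over the positive rationals. Choose $r$
with $A\cap S_r$ large, and replace $A$ by the core of $A\cap S_r$. The closure
$\overline A$ is infinite-dimensional, because $A$ is large. The preceding
paragraph, followed by a slight decrease of the radii, gives
$x_0,\dots,x_N\in\overline A$ and $r_i<r$ with
\[
\hat\rho(x_i,x_0)<r_i<\hat\rho(x_i,x_j)\qquad(i,j\ge1,\ i\ne j).
\]
These inequalities persist when each $x_i$ varies in a small closed neighborhood
$W_i$. The sets $A_i=A\cap W_i$ are large and form a star.

\textit{Shrinking.} A star remains a star when its members are replaced by
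subsets belonging to $\mathcal A$. Cores are infinite, so we can choose distinct
points in the cores of $A_0,\dots,A_N$. Intersecting with small closed $d$-balls
about these points separates the members. Finally, each member is covered by
countably many $\tau$-closed sets of small $d_\tau$-diameter, and one of these
meets it in a large set.
\end{proof}

\subsection*{Analysis of the Error Curve}

Placing a little mass at the hubs of a Cantor set is the idea of
Preiss~\cite{preiss79}, extended by Pestov~\cite{pestov3}. We make two additions.
Each hub is split again, so that its own points are also misclassified. The
remaining masses are spread over many orders of magnitude, so that the failure
occurs at every small value of $k/n$.

\begin{proof}[Proof of Theorem~\ref{th:fail}]
\textit{The tree.} We build a finitely branching tree in which each node $v$ has
a mass $\mu_v$ and an integer index. The root has mass $1$ and index $1$. A node
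$v$ of index $\ell$ has the following children, where $b=17^{\ell+1}$.
\begin{itemize}[leftmargin=*]
\item For each $j=1,\dots,2^\ell$ there is a group of $b^j$ \textit{spokes}, each
of index $\ell+1$ and mass $(1-2^{-\ell})2^{-\ell}b^{-j}\mu_v$.
\item There is one \textit{hub}, of mass $2^{-\ell}\mu_v$. Its index $\ell'>\ell$
is so large that $2^{1-\ell'}\mu_v$ is at most the mass of every spoke of $v$.
\end{itemize}
The masses of the children sum to $\mu_v$, so they define a random branch.
Indices strictly increase along a branch. Given that the branch passes through a
node of index $\ell$, the expected number of later hubs on it is thus at most
$2^{1-\ell}$. In particular, the branch almost surely contains finitely many
hubs.

\textit{The distribution.} Assign a set $A_v\in\mathcal A$ to each node, starting
with $\X$ at the root. Suppose that the finitely many sets at depth $i$ have
pairwise distances exceeding some $\eps_i>0$. In each of them, use
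Proposition~\ref{p:star} to choose a star of scale $\eps_i$. Give its member
$A_0$ to the hub and its other members to the spokes. Take the members at
positive distance from one another and of $d_\tau$-diameter at most $2^{-i}$.

By completeness, the sets along a branch have exactly one common point. This
defines a continuous injection of the compact space of branches onto a compact
set $K\subseteq\X$. Let $\mu$ be the image of the law of the random branch, so
that $\mu(A_v)=\mu_v$. Let $\eta(x)$ be the parity of the number of hubs on the
branch of $x$. Put $\eta=0$ where this number is infinite, and off $K$.

\textit{One query.} Put $f=k/n<1$. For $x\in K$, let $v$ and $w$ be the
consecutive nodes on its branch with $\mu_w\le f<\mu_v$. Let $\ell$ be the index
of $v$, and let $h$ be the hub child of $v$. Suppose that the branch has no hub
after $v$. By construction, $x$ has a ball $B$ with
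\[
A_h\subseteq B,\qquad B\cap K\subseteq A_h\cup A_w .
\]
Thus $\mu(B)\ge2^{-\ell}\mu_v$. A point of $A_h\cap K$ has the label opposite to
that of $x$ unless its branch has a hub after $h$. By the choice of the index of
$h$, the exceptional points have mass at most $\mu_w$. So the points of $B$ that
share the label of $x$ have mass at most $2\mu_w$.

If $B$ holds at least $k$ sample points, it holds all $k$ neighbors of $x$,
however ties are broken. By \eqref{eq:bin}, the expected fraction of neighbors
that share the label of $x$ is therefore at most
\begin{equation}\label{eq:same}
\frac{2^\ell f}{\mu_v}+\frac{2\mu_w}{f}.
\end{equation}

\textit{All small scales.} Call a spoke $u$ of index $m$ \textit{critical} if
$4^{-m}\le\mu_u/f\le4^m$. Among the children of a node of index $\ell$, spoke
masses in different groups differ by a factor of at least $b>16^{\ell+1}$. Hence
at most one group is critical, and the random branch enters that group with
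conditional probability at most $2^{-\ell}$. It follows that the node at depth
$i\ge1$ is critical with probability at most $2^{-i}$. For each fixed $i$, this
probability is zero once $f$ is small enough. By dominated convergence, the
probability that the branch has any critical node tends to zero as $f\to0$.

As $f\to0$, the depth of $v$ tends to infinity uniformly in $x$, and so does its
index $\ell$. With probability tending to one, therefore, $v$ and all later nodes
on the branch of $X_0$ are spokes and none is critical. On this event
$\mu_v/f>4^\ell$ and $\mu_w/f<4^{-\ell-1}$, so \eqref{eq:same} is at most
$2^{1-\ell}$. We conclude that $E_n(k_n)\to1$ whenever $k_n/n\to0$.

A correct majority vote requires at least half of the neighbors to share the
label of the query. By Markov's inequality this has probability at most
$2(1-E_n(k_n))$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
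Quasimetrics have open balls, and metrics are continuous.
Propositions~\ref{p:quasi} and \ref{p:metric} show that each dimension condition
implies the other statements in its list. Theorem~\ref{th:fail} gives the
converse implications.
\end{proof}

\end{document}
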